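# Choosing in the Dark: The Exact Value of a Larger Menu in Online Linear Optimization with Adversarial Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data for Reinforcement Learning from Human Feedback (RLHF) are often collected by showing a labeler a menu of $k$ alternatives and modeling the choice as a softmax of their utilities. We ask what a larger menu is worth when the underlying linear utility changes adversarially. On every polytope, the minimax regret is

$$\Theta\big(\sqrt T\,(\log T)^{\beta_k}\big),\qquad \beta_k=1-\frac2\pi\arctan\frac{\log(k-1)}{\pi}.$$

Each additional alternative therefore strictly improves the rate. Observing only the winner suffices, and neither full rankings nor any fixed number of menus per round improves the exponent. The exponent is the opening, divided by $\pi$, of the largest sector about the positive real axis in which no $k$-term softmax normalizer vanishes. On the cube, our bounds are also tight in the dimension. Finally, we determine how much feedback removes the logarithm altogether: $\Theta(\log\log T)$ duels per round, or one choice from $\exp(\Theta(\sqrt{\log\log T}))$ alternatives.

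## 1 Introduction

Systems trained from human feedback usually observe choices rather than rewards. Successive choices often come from different people, so there is no single utility function to fit. The system should instead do well on the average of utilities that it sees once each, through a nonlinear link.

*Dueling in the Dark* (Anonymous, hereafter DitD) formalizes this as online linear optimization with adversarial logit preferences. It considers duels, batches of $B$ duels, and top-$m$ rankings of $k$ alternatives. Its stated guarantees improve with $B$ and $m$, and its Remark 6 argues that $k$ has no effect. This agrees with what is known for winner feedback in stochastic bandits (Saha & Gopalan, 2019).

With changing preferences, however, a menu has a second job. The average choice probability differs from the choice probability of the average utility, and the learner must design its menus to cancel the resulting bias. This suggests a question: *how much cheaper does that cancellation become when the menu gains one more item?*

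**Limitations of Existing Results.** DitD states $O(\sqrt{T\log T})$ utility regret, but its analysis does not control this bias (see Rem. 3). Lu et al. (2026) do control it for duels. They obtain $\tilde O(T^{2/3})$ regret for smooth convex losses, a class that includes linear ones. On finite action sets, Liu et al. (2026) show that Plackett–Luce rankings can force linear regret.

Work on heterogeneous populations is also close. Fox et al. (2012) identify the moments of a random logit coefficient from derivatives of choice probabilities. Cherapanamjeri et al. (2025) show that three-way data identify correlated reward models that pairwise data cannot. Aiyer & Shao (2026) show that ranking by average utility to accuracy $\varepsilon$ requires $\Theta(\log(1/\varepsilon))$ repetitions of a comparison. To our knowledge, no earlier work determines the minimax rate in the present setting as a function of the menu size.

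### 1.1 Contributions

**Key Contribution.** We determine the minimax regret on polytopes for every fixed $k$, $m$ and $B$ (Cor. 4).

| $k$ | 2 | 3 | 4 | 10 | 25 | 100 | $k\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\beta_k$ | 1 | 0.862 | 0.786 | 0.611 | 0.496 | 0.382 | $\sim 2/\log k$ |

- **(1) Algorithmic Contribution.** A single choice from a suitable random $k$-item menu estimates a utility gap with bias $\epsilon$ and second moment $O(\log^{2\beta_k}(1/\epsilon))$ (Thm. 1). This gives the regret upper bound (Thm. 2). The case $k=2$ is essentially Bernstein's inequality, and the main work concerns $k\ge3$.
- **(2) Performance Limit Analysis.** We prove a matching lower bound on every convex body, even with rankings and batches (Thm. 3).

**Additional Contributions.**

1. Estimating a population's mean utility to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2}\log^{2\beta_k}(1/\varepsilon))$ respondents (Cor. 5).
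2. The batch size that restores $O(\sqrt T)$ regret is $\Theta(\log\log T)$ (Sec. 4).
3. The menu size that restores it with winner feedback is $\exp(\Theta(\sqrt{\log\log T}))$ (Sec. 5).

**Techniques and Their Sources.** The duality between low-bias estimators and indistinguishable priors is classical (Lepski et al., 1999; Polyanskiy & Wu, 2019). Angles appear as exponents in the polynomial inequalities of Szegő (1925). Our outer algorithm is exponential weights for linear bandits (Dani et al., 2007), with a variance bonus as in Bartlett et al. (2008). The new steps are to identify the sector that governs softmax feedback and to show that actual menus attain the limit it imposes.

## 2 Problem Setup

**Notation.** Logarithms are natural. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. A convex body is a compact convex set with nonempty interior, and all polytopes are convex bodies. For $k\ge2$, define $\alpha_k\in(0,\pi/2]$ by

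$$\cot\alpha_k=\frac{\log(k-1)}{\pi},\qquad\text{so that}\qquad\beta_k=\frac{2\alpha_k}{\pi}.$$

### 2.1 Problem: Adversarial Multinomial Logit Bandits

Let $\mathcal D\subset\mathbb R^d$ be a convex body. An oblivious adversary fixes $\boldsymbol\theta_1,\dots,\boldsymbol\theta_T$ satisfying $|\boldsymbol\theta_t^\top(\mathbf x-\mathbf y)|\le2$ for all $\mathbf x,\mathbf y\in\mathcal D$.

In round $t$ the learner presents $B$ menus, each a list of at most $k$ points of $\mathcal D$. Item $j$ wins its menu with probability proportional to $\exp(\boldsymbol\theta_t^\top\mathbf x_j)$. For each menu independently, the learner sees the indices of $m$ successive winners drawn without replacement, or the full ranking if the menu is shorter. *Winner feedback* means $m=B=1$.

**Objective-I: Regret Minimization.** Let $\bar{\mathbf x}_t$ be the average of the $B$ menu averages. The regret is

$$\mathrm{Reg}_T=\max_{\mathbf x\in\mathcal D}\ \mathbb E\sum_{t=1}^T\boldsymbol\theta_t^\top(\mathbf x-\bar{\mathbf x}_t).$$

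We write $\mathcal R_T(\mathcal D;k,m,B)$ for its minimax value.

**Objective-II: Sample Complexity.** Take $\mathcal D=[0,1]$, and let the $\theta_t$ be independent draws from an unknown law on $[-1,1]$. The goal is to estimate the mean of this law within $\varepsilon$, with probability at least $3/4$, in as few rounds as possible.

**Remark 1.** Menus may repeat points. Requiring distinct points does not change the minimax regret, because a sufficiently small perturbation changes the law of the whole interaction arbitrarily little. Our normalization includes that of DitD, where actions and utility vectors lie in the unit ball. The case $r=1$ of Thm. 3 also holds under that restriction, with an extra constant depending on $\mathcal D$.

### 2.2 Scalar Menus and Probes

A *scalar menu* is a list $s$ of positions $s_j\in[0,1]$. Placing its items at $\mathbf y+s_j(\mathbf x-\mathbf y)$ gives the winning probabilities

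$$p_j(z)=\frac{e^{s_jz}}{Z(z)},\qquad Z(z)=\sum_je^{s_jz},\qquad z=\boldsymbol\theta^\top(\mathbf x-\mathbf y).$$

A *$(W,\epsilon)$-probe*, with $W\ge1$, is a finitely supported distribution over scalar menus whose items carry real scores. The score $\hat z$ of the winner must satisfy

$$|\mathbb E_z\hat z-z|\le\epsilon,\qquad\mathbb E_z\hat z^2\le W^2\qquad\text{for all }z\in[-2,2].$$

## 3 Fixed Menu Size: Algorithm and Minimax Rate

**Algorithm description.** Alg. 1 (App. A.1) keeps exponential weights on a finite set $\mathcal V\subset\mathcal D$ that affinely spans $\mathbb R^d$. In each round it draws two points from these weights and runs a probe on the segment between them. It then converts the winner's score into an estimate of $\boldsymbol\theta_t$. The guarantee rests on the following theorem.

**Theorem 1 (Probes from $k$-Item Menus).** *For every $k\ge2$ there is a constant $C_k$ such that, for all $\epsilon\in(0,1/2]$, there is a $(C_k\log^{\beta_k}(1/\epsilon),\epsilon)$-probe whose menus have exactly $k$ items.*

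**Theorem 2 (Regret Analysis of Alg. 1).** *Given a $(W,T^{-1/2})$-probe, Alg. 1 has regret at most $CW\sqrt{dT\log|\mathcal V|}$ against every point of $\mathcal V$. Consequently, for $T\ge4$,*

$$\mathcal R_T(\mathcal D;k,m,B)\le\begin{cases}C_k\sqrt{dT\log V}\,(\log T)^{\beta_k}&\text{for a polytope with }V\text{ vertices},\\ C_k\,d\sqrt T\,(\log T)^{\beta_k+1/2}&\text{for every convex body}.\end{cases}$$

**Theorem 3 (Regret Lower Bound).** *Suppose an affine map sends $\mathcal D$ onto $[-1,1]^r$, as is always possible for $r=1$. For all $k\ge2$, $m,B\ge1$ and $T\ge\max\{3,r^3\}$,*

$$\mathcal R_T(\mathcal D;k,m,B)\ge k^{-CmB}\,r\sqrt T\,(\log T)^{\beta_k}.$$

Together, Thms. 2 and 3 give the main result.

**Corollary 4 (Minimax Regret).** *Fix $k,m,B$. On every fixed polytope, $\mathcal R_T=\Theta(\sqrt T(\log T)^{\beta_k})$. On $[-1,1]^d$, for $T\ge\max\{4,d^3\}$, we have $\mathcal R_T=\Theta(d\sqrt T(\log T)^{\beta_k})$ with constants independent of $d$.*

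**Corollary 5 (Sample Complexity).** *For fixed $k,m,B$, the sample complexity of Objective-II is $\Theta(\varepsilon^{-2}\log^{2\beta_k}(1/\varepsilon))$ as $\varepsilon\to0$.*

**Remark 2 (Origin of the Exponent).** Setting one item against $k-1$ identical items gives $Z(z)=k-1+e^z$. This vanishes at $\log(k-1)+i\pi$, which has argument $\alpha_k$. No $k$-item menu has a zero at a smaller angle, so every expected score is analytic in $|\arg z|<\alpha_k$. In this sector, accuracy $\epsilon$ on $[0,1]$ propagates to distance about $\log^{\beta_k}(1/\epsilon)$. The scores must be large enough to represent utility gaps of that size, although such gaps never occur.

**Remark 3 (Comparison with DitD).** We have $\beta_k>1/2$ exactly when $k-1<e^\pi$, that is, when $k\le24$. For these $k$, Thm. 3 on $\mathcal D=[-1,1]$ rules out the $O(\sqrt{T\log T})$ utility regret stated in Theorems 1, 4 and 7 of DitD. The gap is in its Lemma 11 and Eq. (3). The slope factor there depends on the round and the direction. It cannot be replaced by a constant, because it multiplies terms of both signs. Thm. 2 shows that the advertised $\tilde O(d\sqrt T)$ rate is nevertheless attainable.

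The proofs are in Apps. A and B.

## 4 Batched Feedback: How Many Duels Remove the Logarithm?

A fixed batch size leaves the exponent unchanged. A slowly growing batch removes the logarithm, because duels at geometrically spaced scales simulate one choice from an exponentially larger menu.

**Theorem 6 (Critical Batch Size).** *Let $\mathcal D$ be a polytope with $V$ vertices, and let $T\ge16$.*

1. *If $B\ge C\log\log T$, then $\mathcal R_T(\mathcal D;2,1,B)\le C\sqrt{dT\log V}$.*
2. *If $B\le c\log\log T$, then $\mathcal R_T(\mathcal D;2,1,B)\ge\sqrt{T\log T}$.*

The proof is in App. C.

## 5 Growing Menus: How Many Items Remove the Logarithm?

Substituting $\beta_k\approx2/\log k$ into Cor. 4 suggests that a menu needs a power of $\log T$ items to reach $\sqrt T$ regret. Far fewer suffice. One menu gives a rough estimate with bounded variance, and the expensive probes are needed only for its small residual bias.

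**Theorem 7 (Critical Menu Size).** *Let $\mathcal D$ be a polytope with $V$ vertices, and let $T\ge16$.*

1. *If $k\ge\exp(C\sqrt{\log\log T})$, then $\mathcal R_T(\mathcal D;k,1,1)\le C\sqrt{dT\log V}$.*
2. *If $2\le k\le\exp(c\sqrt{\log\log T})$, then $\mathcal R_T(\mathcal D;k,1,1)\ge\sqrt T\exp(\sqrt{\log\log T})$.*

The proof is in App. D.

## 6 Conclusion

Under adversarial logit preferences, the menu size determines how minimax regret grows with the horizon. Fixed ranking lengths and batch sizes affect only the constant.

**Future Work.** For convex bodies other than polytopes, our bounds differ by a factor $\sqrt{\log T}$. We have not optimized the constants in $k,m,B$. Our probes are obtained by duality, and Alg. 1 stores one weight per point of $\mathcal V$, so we make no claim of computational efficiency. Closed-form optimal probes would be of interest already for $k=3$.

# Supplementary Material

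Write $\alpha=\alpha_k$ and $\beta=\beta_k$. Two standard analytic tools, Property 1 and Lem. 15, are collected in App. E.

## A Appendix for Sec. 3: Upper Bounds

### A.1 Algorithm Pseudocode

**Algorithm 1.** The inputs are $\mathcal V$ and a $(W,T^{-1/2})$-probe. Set $\eta=W^{-1}\sqrt{\log|\mathcal V|/(dT)}$, and let $\pi_1$ be uniform on $\mathcal V$. For $t=1,\dots,T$:

1. Let $\mathbf w_t$ be the mean of $\pi_t$, and let $\Sigma_t$ be twice its covariance.
2. Draw $\mathbf x_t,\mathbf y_t\sim\pi_t$ and a scalar menu from the probe, all independently.
3. Present the points $\mathbf y_t+s_j(\mathbf x_t-\mathbf y_t)$, and record the winner's score $\hat z_t$.
4. For $\mathbf a\in\mathcal V$, set
$$Y_t(\mathbf a)=\eta\hat z_t(\mathbf a-\mathbf w_t)^\top\Sigma_t^{-1}(\mathbf x_t-\mathbf y_t),\qquad v_t(\mathbf a)=\eta^2W^2\|\mathbf a-\mathbf w_t\|^2_{\Sigma_t^{-1}}.$$
5. Let $X_t$ be $Y_t$ clipped to $[-1,1]$, and let $b_t=2\min\{v_t,1\}$. Update $\pi_{t+1}\propto\pi_t\exp(X_t+b_t)$.

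If the protocol provides extra menus or ranks, repeat a menu and ignore the extra feedback.

### A.2 Key Lemmas for Thm. 1

**Lemma 8 (Zero-Free Sector).** *Take at most $k$ arbitrary real positions $s_j$.*

*(a) If $|\arg z|<\alpha$, then $Z(z)\ne0$ and $\sum_j|p_j(z)|\le Ck^2/(1-|\arg z|/\alpha)$.*

*(b) If $k\ge3$, $\arg z=\alpha$ and $Z(z)=0$, then $(\max s-\min s)\,\Im z=\pi$.*

*Proof.* Translate the positions so that $\max s=0$. Let $\arg z=\phi\in(0,\pi/2)$ and $\kappa=\cot\phi$. Each term of $Z$ has the form $w=e^{-u(\kappa+i)}$, where $u=-s_j\Im z\ge0$. The function

$$\Re w-\kappa\Im w=e^{-\kappa u}(\cos u+\kappa\sin u)$$

has derivative $-(1+\kappa^2)e^{-\kappa u}\sin u$. Its minimum is therefore $-e^{-\kappa\pi}$, attained only at $u=\pi$. One term has $u=0$, so

$$|Z(z)|\ge\sin\phi\,\big(1-(k-1)e^{-\pi\cot\phi}\big).$$

A zero with $\phi=\alpha$ requires $u=\pi$ for all the other terms. This proves (b).

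For $\phi<\alpha$ the bound is positive. For $\phi\in[\alpha/2,\alpha)$ it is at least $c\alpha(\alpha-\phi)$. In the sector $|\arg z|\le\phi$, the function $Z$ tends to a positive integer at infinity. The maximum principle for $1/Z$ thus extends the bound to this whole sector. Take $\phi=\max\{|\arg z|,\alpha/2\}$, and use $\alpha^2\ge c/k$ and $|e^{s_jz}|\le1$. ∎

Let $\mathcal S$ be a compact family of scalar menus of bounded size, closed under $s\mapsto1-s$. Let $\mathcal G$ consist of the functions $\sum_jg_jp_j(z)$, where the menu lies in $\mathcal S$ and the real scores $g_j$ have mean square at most $1$. This set is invariant under $G\mapsto-G$ and $G(z)\mapsto G(-z)$.

For $f(z)=\sum_jf_jz^j$ analytic near $0$, consider functionals

$$\Lambda f=\sum_{j\le n,\ j\text{ odd}}\lambda_jf_j,\qquad\lambda_j\in\mathbb R.$$

Call $\Lambda$ *admissible of order $n$* if $|\Lambda G|\le1$ for all $G\in\mathcal G$.

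**Lemma 9 (Duality).** *Let $A\ge1$. If every admissible functional of order $n$ has $|\lambda_1|\le A$, then there is an $(eA,\,CA(2/3)^n)$-probe with menus in $\mathcal S$.*

*Proof.* Let $\mathcal K$ be the convex hull of the degree-$n$ Taylor polynomials of members of $\mathcal G$. It is compact and symmetric. If the polynomial $z$ were outside $A\mathcal K$, separation would give a functional bounded by $1$ on $\mathcal K$ and exceeding $A$ at $z$. Its odd part would contradict the hypothesis.

Hence some finite mixture of menus, with mean-square scores at most $A^2$, has expected score $G(z)=z+O(z^{n+1})$.

In a menu of size $k'$, we have $p_j(z)\le e^2/k'$ on $[-2,2]$. This gives the second-moment bound. For complex $|z|\le3$, the terms of $Z$ have comparable moduli, and their arguments lie in an interval of length $3<\pi$. Thus $|p_j|\le C/k'$ and $|G|\le CA$ on this disc. Schwarz's lemma applied to $G(z)-z$ gives the bias bound. ∎

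Associate with $\Lambda$ the function

$$q(\zeta)=\sum_j\lambda_j\zeta^{1-j}.$$

It is an even polynomial in $1/\zeta$ with real coefficients, and $q(\infty)=\lambda_1$. Suppose $f=\sum_jg_jp_j$ has complex scores and positions $s$ with $s/t\in\mathcal S$. If $\Lambda$ is admissible, integration on a small circle about $0$ gives

$$\left|\frac1{2\pi i}\oint f(z)\,q(tz)\frac{dz}{z^2}\right|=t\,|\Lambda f(\cdot/t)|\le2t\max_j|g_j|.\tag{1}$$

**Lemma 10 (Pairs).** *If $\mathcal S$ contains all two-item menus, then every admissible functional of order $n$ has $|\lambda_j|\le(Cn)^j$.*

*Proof.* Write $\tanh z=\sum_jc_jz^j$. Its partial fraction expansion gives, for odd $j$,

$$|c_j|=2(2/\pi)^{j+1}\sum_{l\ge1\text{ odd}}l^{-j-1}\in[(2/\pi)^j,1].$$

The function $\tanh(sz/2)$ belongs to $\mathcal G$ for $s\in[-1,1]$. Hence the polynomial $\sum_j\lambda_jc_j(s/2)^j$ is bounded by $1$ on that interval. Lem. 15, applied to the two half-discs, bounds it by $e^3$ on $|s|\le1/n$. Cauchy's estimates finish the proof. ∎

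For the rest of A.2 and A.3, let $k\ge3$ and allow constants to depend on $k$. We use menus in which one item moves between two clusters:

$$Z(z)=a+e^{\tau z}+be^z,\qquad a,b\ge1\text{ integers},\quad a+b=k-1,\quad\tau\in[0,1].\tag{2}$$

Put $\sigma=\min\{\tau,1-\tau\}$, and define

$$K(h,\phi)=\{\zeta:\Im\zeta\ge h,\ \phi\le\arg\zeta\le\pi-\phi\}.$$

**Lemma 11 (An Isolated Zero in Every Allowed Direction).** *There are $h_0<2\pi$ and $\phi_2\in(\alpha,\pi/2)$ such that the following hold uniformly over (2).*

*(a) $Z$ has exactly one zero $\zeta_\tau$ in $0\le\Im z\le2\pi$. It is simple, $|\zeta_\tau|\le C$, and $\pi\le\Im\zeta_\tau\le h_0$.*

*(b) As $(a,b,\tau)$ varies, $\arg\zeta_\tau$ covers $[\alpha,\pi-\alpha]$. If $\Phi$ is the finite set of its values at $\tau\in\{0,1\}$, then $\operatorname{dist}(\arg\zeta_\tau,\Phi)\le C\sigma^2$.*

*(c) $|\Im e^{\zeta_\tau}|\ge c\sigma$.*

*(d) Let $K_2=K(2\pi,\phi_2)$. All zeros other than $\zeta_\tau,\bar\zeta_\tau$ lie in the interior of $\pm K_2$. Moreover, $|Z(z)|\ge c\max\{1,|e^z|\}$ on $\pm\partial K_2$, and also outside $\pm K_2$ when $|z|\ge C$.*

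*Proof.* (a) For $|\Im z|<\pi$, the terms lie in an open half-plane, so there is no zero. On the lines $\Im z\in\{0,2\pi\}$ we have $|e^{\tau z}|<|a+be^z|$. For $0<\tau<1$, this also holds when $|\Re z|$ is large. Rouché's theorem gives exactly one zero in the strip, counted with multiplicity. At the endpoints the zeros are

$$\zeta_0=\log\frac{a+1}{b}+i\pi,\qquad\zeta_1=\log\frac a{b+1}+i\pi.$$

By the implicit function theorem, $\zeta_\tau$ is real-analytic on $[0,1]$. Compactness gives the uniform bounds.

(b) The curves for $a=k-2,\dots,1$ join into a path from $\log(k-1)+i\pi$ to $-\log(k-1)+i\pi$. Implicit differentiation shows that $\zeta_\tau'/\zeta_\tau$ equals $1/(a+1)$ at $\tau=0$ and $-1/(b+1)$ at $\tau=1$. Both values are real, so $\arg\zeta_\tau$ has zero derivative at both endpoints.

(c) Write $\zeta_\tau=x+iy$. The imaginary parts of $Z=0$ and $e^{-z}Z=0$ give

$$be^x\sin y=-e^{\tau x}\sin(\tau y),\qquad ae^{-x}\sin y=-e^{-(1-\tau)x}\sin((1-\tau)y).$$

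Since $x$ is bounded, $|\sin y|\ge c|\sin(\sigma y)|$. Now use $\sigma\pi\le\sigma y\le h_0/2<\pi$.

(d) The family is symmetric under conjugation. It is also symmetric under $z\mapsto-z$, $(a,b,\tau)\mapsto(b,a,1-\tau)$, up to a factor $e^z$. It suffices to consider the first quadrant.

Fix $\phi_3\in(\alpha,\pi/2)$. In the sector $|\arg w|\le\phi_3$, the function $b+e^{-w}$ is nonzero and tends to $b$ at infinity. It is therefore bounded away from zero. Hence

$$|e^{-z}Z(z)|=|b+e^{-(1-\tau)z}+ae^{-z}|\ge c$$

for $|z|\ge C$ in this sector, uniformly in $\tau$.

Over all parameters, the zeros in the sector with $\Im z\ge2\pi$ thus form a compact set. By Lem. 8, their arguments strictly exceed $\alpha$. Choose $\phi_2\in(\alpha,\phi_3)$ below all these arguments. Compactness gives the lower bound on the remaining bounded part of $\partial K_2$. ∎

### A.3 Proof of Thm. 1

Take $\mathcal S=[0,1]^k$. We show that every admissible functional of order $n$ satisfies

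$$|\lambda_1|\le Cn^\beta.\tag{3}$$

Lem. 9 with $n=\lceil C\log(1/\epsilon)\rceil$ then proves the theorem. For $k=2$, (3) follows from Lem. 10.

For $k\ge3$, fix $h_1\in(h_0,2\pi)$ and $\phi_1\in(\alpha,\phi_2)$. Set

$$K_1=K(h_1,\phi_1),\qquad M=\sup_{K_1}|q|.$$

Then $|\lambda_1|\le M<\infty$, and we may assume $M>0$. The plan is to bound $M$ in terms of $n^\beta$ and a smaller power of $M$ itself.

**Step 1: A bound on the inner region $K_2$.** Use the positions $0,1/k,\dots,(k-1)/k$, and score each item by its position. The expected score is $f=Z'/Z$. It has poles of residue $1$ at $2\pi il$ for $k\nmid l$, and it is bounded on suitable growing squares. The residue theorem and (1), with $y=2\pi t\ge2\pi$, give

$$\Big|\sum_{l\ge1,\ k\nmid l}l^{-2}q(ily)\Big|\le Cy.$$

The left side is also at most $2M$, so it is at most $CM^{3/4}y^{1/4}$. Let $A=\sup_{y\ge2\pi}y^{-1/4}|q(iy)|$, which is finite. Isolating the term $l=1$ yields

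$$A\le CM^{3/4}+A\sum_{l\ge2}l^{-7/4}.$$

By convexity, the sum is at most $\int_{3/2}^\infty x^{-7/4}dx<0.99$. Hence $A\le CM^{3/4}$.

For $t\ge1$, the function $q(t\,\cdot)$ is bounded by $M$ on $K_1$, and by $CM^{3/4}t^{1/4}$ on the segment $I=[2\pi i,4\pi i]$. The base $K_2\cap\{\Im z=2\pi\}$ is a compact subset of $\operatorname{int}K_1$. On this base, the harmonic measure of $I$ in $\operatorname{int}K_1\setminus I$ is at least a positive constant. Every point of $K_2$ is a dilate of a base point by some $t\ge1$. Property 1 therefore gives a constant $\omega\in(0,1/4]$ with

$$|q(\zeta)|\le CM^{1-\omega}|\zeta|^\omega\qquad(\zeta\in\pm K_2).\tag{4}$$

**Step 2: Isolating one pole.** Use menu (2) with $0<\tau<1$, and put

$$\Psi(z)=e^{\tau z}-(1-\tau)-\tau e^z,\qquad f(z)=\frac{\Psi(z)-\Psi(\bar\zeta_\tau)}{\sigma Z(z)}.$$

This $f$ is an expected score with complex scores of size at most $C/\sigma$. Its pole at $\bar\zeta_\tau$ cancels. Since $Z(\zeta_\tau)=0$,

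$$\Im\Psi(\zeta_\tau)=-(b+\tau)\,\Im e^{\zeta_\tau}.$$

By Lem. 11(a,c), the residue $2i\Im\Psi(\zeta_\tau)/(\sigma Z'(\zeta_\tau))$ at $\zeta_\tau$ has modulus at least $c$.

The two expressions

$$\Psi(z)=(e^{\tau z}-1)+\tau(1-e^z)=(e^{\tau z}-e^z)+(1-\tau)(e^z-1),$$

together with the definition, show that $|\Psi(z)|\le2\min\{1,\sigma|z|\}\max\{1,|e^z|\}$. By Lem. 11(d), it follows that $|f(z)|\le C\min\{1/\sigma,|z|\}$ on $\pm\partial K_2$. Also, $f$ is bounded near infinity outside $\pm K_2$.

Expand the contour in (1) to $\pm\partial K_2$. The only pole crossed is $\zeta_\tau$, and the arcs at infinity contribute nothing. Using (4), for $t\ge1$ we obtain

$$|q(t\zeta_\tau)|\le\frac{Ct}\sigma+CM^{1-\omega}t^\omega\int_1^\infty\min\{1/\sigma,u\}\,u^{\omega-2}\,du\le CF(t/\sigma),$$

where

$$F(x)=x+M^{1-\omega}x^\omega.$$

The function $F$ is increasing and concave, and $F(Cx)\le CF(x)$ for $C\ge1$. By Lem. 11(a,b),

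$$|q(\zeta)|\le CF\big(|\zeta|\operatorname{dist}(\arg\zeta,\Phi)^{-1/2}\big)\tag{5}$$

for all $\zeta\in K(h_0,\alpha)$ with $\arg\zeta\notin\Phi$.

**Step 3: Removing the interior exceptional rays.** Let $\zeta\in K(h_1,\alpha)$, and suppose that

$$\delta(\zeta):=\min\{\arg\zeta-\alpha,\ \pi-\alpha-\arg\zeta\}>0.$$

The disc of radius $c\,\delta(\zeta)|\zeta|$ about $\zeta$ lies in $K(h_0,\alpha)$. On a disc of radius $\varrho$, the inverse square root of the distance to any line has average at most $C\varrho^{-1/2}$. Since $\Phi$ is finite, the average of $\operatorname{dist}(\arg(\cdot),\Phi)^{-1/2}$ over our disc is at most $C\delta(\zeta)^{-1/2}$. The mean value property, (5) and Jensen's inequality give

$$|q(\zeta)|\le CF\big(|\zeta|\,\delta(\zeta)^{-1/2}\big).\tag{6}$$

**Step 4: Using the degree.** Write $q(\zeta)=Q(v)$ with $v=-\zeta^{-2}$. Then $Q$ is a polynomial of degree at most $n$. The cone $\alpha\le\arg\zeta\le\pi-\alpha$ becomes the cone $|\arg v|\le\pi-2\alpha$.

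Choose a constant $r_0>0$ such that points of this cone with $0<|v|\le2r_0$ correspond to $\Im\zeta\ge h_1$. Set

$$R=(2/r_0)^{1/2}n^\beta,\qquad\Gamma=R^{-2}+\{v:|v|\le r_0,\ |\arg v|\le\pi-2\alpha\}.$$

The unshifted cone is $\{\Re v+\cot(2\alpha)|\Im v|\ge0\}$. Every point of $\Gamma$ therefore lies inside it, at distance at least $R^{-2}\sin2\alpha$ from its boundary. That distance is also at most $2\delta(\zeta)|v|=2\delta(\zeta)/|\zeta|^2$. Hence $|\zeta|\delta(\zeta)^{-1/2}\le CR$, and (6) gives $|Q|\le CF(R)$ on $\Gamma$.

The complementary sector with vertex $R^{-2}$ and radius $r_0$ has opening $4\alpha=2\pi\beta$. Applying Lem. 15 in that sector gives

$$|Q(v)|\le CF(R)\exp\big(3n(2R^{-2}/r_0)^{1/(2\beta)}\big)=e^3CF(R)\qquad(|v|\le R^{-2}).$$

Thus $|q(\zeta)|\le CF(R)$ for all $|\zeta|\ge R$. For $\zeta\in K_1$ with $|\zeta|\le R$, the same bound follows from (6), because $\delta(\zeta)\ge\phi_1-\alpha$. Consequently

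$$M\le C\big(R+M^{1-\omega}R^\omega\big).$$

This forces $M\le CR$ and proves (3). ∎

### A.4 Regret Analysis: Proof of Thm. 2

If $\eta>1/2$, the trivial bound $2T$ suffices. Assume $\eta\le1/2$, and let $\epsilon=T^{-1/2}$.

Condition on the past and drop the subscript $t$. Every presented item has mean $\mathbf w$. The expected regret against $\mathbf a$ in this round is therefore $\Delta(\mathbf a)=\boldsymbol\theta^\top(\mathbf a-\mathbf w)$.

Since $\mathbb E(\mathbf x-\mathbf y)(\mathbf x-\mathbf y)^\top=\Sigma$, the probe guarantees give

$$\mathbb EY^2\le v,\qquad|\mathbb EY-\eta\Delta|\le\epsilon\sqrt v\le v+\epsilon^2.$$

Clipping changes the mean by at most $\mathbb EY^2$. Also, $|X|\le1$ and $|\eta\Delta|\le1$. Hence

$$|\mathbb EX-\eta\Delta|\le b+\epsilon^2.$$

For $u\le3$ we have $e^u\le1+u+2u^2$. Using $b^2\le2b\le4v$, we obtain

$$\mathbb Ee^{X+b}\le1+\eta\Delta+\epsilon^2+24v.$$

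Under $\pi$, the average of $\Delta$ is $0$ and the average of $v$ is $\eta^2W^2d/2$. Telescope the logarithms of the normalizing constants and take expectations. For each $\mathbf a\in\mathcal V$,

$$\eta\,\mathbb E\sum_t\Delta_t(\mathbf a)-T\epsilon^2\le\mathbb E\sum_t(X_t+b_t)(\mathbf a)\le\log|\mathcal V|+T\epsilon^2+12\eta^2W^2dT.$$

Substituting $\eta$ proves the first claim.

Now use the probe of Thm. 1. For a polytope, let $\mathcal V$ be its vertex set. For a general body, take a $1/T$-net in the norm with unit ball $\mathcal D-\mathcal D$, and add $d+1$ affinely independent points. This set can be chosen with at most $(1+2T)^d+d+1$ points. Restricting the comparator to it costs at most $2$. ∎

## B Appendix for Sec. 3: Lower Bounds

Put $\ell=mB$. An *experiment* consists of $B$ lists, each of at most $k$ arbitrary real positions. Let $P_o(z)$ be the probability of its joint top-$m$ outcome $o$ under the scalar coefficient $z$.

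**Lemma 12 (Nearly Indistinguishable Populations).** *For $\epsilon\in(0,1/2]$ there are laws $\mu_\pm$ on $[-1,1]$, with means $\pm\epsilon$, such that every experiment satisfies*

$$\sum_o\Big|\int P_o\,d(\mu_+-\mu_-)\Big|\le\frac{k^{C\ell}\,\epsilon}{\log^\beta(1/\epsilon)}.$$

*Proof.* Let $\mathcal H$ be the convex hull of the functions $\sum_og(o)P_o(z)$, over all experiments and all real $|g|\le1$. Suppose $G\in W\mathcal H$ satisfies $|G(z)-z|\le\epsilon$ on $[-1,1]$. We first show that

$$W\ge k^{-C\ell}\log^\beta(1/\epsilon).\tag{7}$$

Apply Lem. 8(a) to each of the at most $\ell$ successive choices. This shows that $G$ is analytic in $|\arg z|<\alpha$, with

$$|G(z)|\le W\left(\frac{Ck^2}{1-|\arg z|/\alpha}\right)^{\ell}.$$

Substitute $z=Rw^{-\beta}$ with $\Re w\ge1$. Then

$$1-\frac{|\arg z|}\alpha=1-\frac2\pi|\arg w|\ge\frac2{\pi|w|}.$$

So $|G(z)|\le\kappa W|w|^\ell$, where $\kappa=(C'k^2)^\ell\ge1$. Choose $R=2^{\ell+2}\kappa W$. Since $W\ge|G(1)|\ge1/2$, we have $R\ge1$. Put $\rho=R^{1/\beta}$ and

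$$h(w)=\frac{G(Rw^{-\beta})-Rw^{-\beta}}{Rw^\ell}.$$

This function has three properties:

- $|h|\le2$ on $\Re w\ge1$.
- $|h(2)|\ge2^{-\ell-2}$.
- $|h|\le\epsilon$ on the slit $[1+2\rho,\infty)$.

The map $w\mapsto((w-1)/(2\rho))^2$ sends the slit half-plane to $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$. In that domain, the harmonic measure of $[1,\infty)$ at $x\in(0,1)$ is $\frac2\pi\arcsin\sqrt x$. The slit thus has harmonic measure at least $1/(\pi\rho)$ at $w=2$. Property 1 gives

$$2^{-\ell-2}\le2\epsilon^{1/(\pi\rho)}.$$

Hence $\rho\ge\log(1/\epsilon)/(9\ell)$, which proves (7).

Now let $W$ be half the right side of (7). In $C[-1,1]$, the identity function has distance at least $\epsilon$ from the symmetric convex set $W\mathcal H$. By Hahn–Banach, there is a signed measure $\nu$ with $\|\nu\|\le1$ and

$$\int z\,d\nu\ge\epsilon+W\sup_{G\in\mathcal H}\Big|\int G\,d\nu\Big|.$$

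The set $\mathcal H$ is invariant under $z\mapsto-z$, so we may replace $\nu$ by its odd part. Scale it down so that $\int z\,d\nu=\epsilon$. Every experiment then has $\sum_o|\int P_o\,d\nu|\le\epsilon/W$. The probability measures

$$\mu_\pm=|\nu|\pm\nu+(1-\|\nu\|)\delta_0$$

have the required properties. ∎

**Proof of Thm. 3.** Let the affine map have coordinates $u_i(\mathbf x)=\mathbf v_i^\top\mathbf x+c_i$. Set

$$\epsilon=k^{-C_1\ell}\,r(\log T)^\beta/\sqrt T,$$

where $C_1$ is a large absolute constant. Since $T\ge r^3$, we have $\epsilon\le\frac12T^{-1/12}$.

For $\mathbf a\in\{\pm1\}^r$, generate the rounds independently as follows. Draw $i$ uniformly from $\{1,\dots,r\}$, draw $\xi\sim\mu_{a_i}$, and set $\boldsymbol\theta_t=\xi\mathbf v_i$. These vectors satisfy the normalization.

For any query, flipping one sign of $\mathbf a$ changes the outcome law by at most $k^{C\ell}\epsilon/(r(\log T)^\beta)$ in $\ell_1$, by Lem. 12. Every outcome has probability at least $(e^2k)^{-\ell}$. Bound the per-round KL divergence by the $\chi^2$ divergence and apply the chain rule. The KL divergence between the two interactions is at most

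$$\frac{k^{C\ell}\,T\epsilon^2}{r^2(\log T)^{2\beta}}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For two sign vectors differing only in coordinate $i$, this implies

$$\mathbb E_+[1-u_i(\bar{\mathbf x}_t)]+\mathbb E_-[1+u_i(\bar{\mathbf x}_t)]\ge1.$$

The expected regret against a point mapped to $\mathbf a$ is

$$\frac\epsilon r\sum_{t,i}\mathbb E_{\mathbf a}[1-a_iu_i(\bar{\mathbf x}_t)].$$

Its average over $\mathbf a$ is at least $\epsilon T/2$. Some deterministic utility sequence therefore causes at least this much regret. ∎

Lem. 12 allows arbitrary positions, so the proof still applies when all utility vectors are scaled down by a constant. This gives the last claim of Rem. 1.

**Proof of Cor. 5.** For the upper bound, average $\lceil16W^2/\varepsilon^2\rceil$ runs of a $(W,\varepsilon/2)$-probe from Thm. 1, and apply Chebyshev's inequality.

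For the lower bound, a successful estimator distinguishes the laws of Lem. 12 with $\epsilon=2\varepsilon$. This requires total KL divergence at least $1/2$. As above, each round contributes at most $k^{C\ell}\varepsilon^2/\log^{2\beta}(1/(2\varepsilon))$. ∎

## C Appendix for Sec. 4

Let $N\ge2$ be a power of two. Let $S_N$ be the menu with $N^4$ items indexed by $\{0,\dots,N-1\}^4$. Item $(i_1,\dots,i_4)$ has position $(i_1+\dots+i_4)/(4N)$. The next lemma is a discrete form of the integration by parts in Stein's identity.

**Lemma 13 (Variance Reduction).** *Suppose $S_N\in\mathcal S$. If an admissible functional has $|\lambda_j|\le H^j$ for all $j$, where $1\le H\le\sqrt N$, then $|\lambda_1|\le C$.*

*Proof.* Put $x=e^{z/(4N)}$ and $U(x)=1+x+\dots+x^{N-1}$. The normalizer is $Z=U(x)^4=\sum_jw_jx^j$. Let

$$G(z)=8N\tanh\frac z{8N}=8N\,\frac{x-1}{x+1}.$$

Then

$$ZG=8N(x^N-1)\,U(x)^2\,(1+x^2+\dots+x^{N-2})=:\sum_{j=0}^{4N-4}a_jx^j.$$

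So $G$ is the expected score when items at position $j/(4N)$ receive the score $a_j/w_j$.

Both $w_j$ and $|a_j|$ are symmetric about $j=2N-2$. The product formula gives $|a_j|\le8N(j+1)^2$. For $j<N$ we have $w_j=\binom{j+3}3$. Unimodality then gives $w_j\ge(j+1)^3/48$ for $j\le2N-2$. The mean-square score is therefore

$$N^{-4}\sum_j\frac{a_j^2}{w_j}\le CN^{-2}\sum_{j\le2N-2}(j+1)\le C.$$

Hence $|\Lambda G|\le C$. The Taylor coefficients of $\tanh$ have modulus at most $1$, so

$$|\lambda_1|\le|\Lambda G|+\sum_{j\ge3}H^j(8N)^{1-j}\le C.\qquad∎$$

**Proof of Thm. 6.** Let $n=\lceil C\log T\rceil$, and let $H=Cn$ be as in Lem. 10. Let $N$ be the least power of two with $N\ge H^2$. Take $\mathcal S$ to consist of all two-item menus, $S_N$, and the reflection of $S_N$. Lems. 9, 10 and 13 give a $(C,T^{-1/2})$-probe.

The weights of $S_N$ factor over the binary digits of $(i_1,\dots,i_4)$, so the winner's digits are independent. A digit with place value $2^h$ is distributed as the outcome of a duel between positions $0$ and $2^h/(4N)$. Thus $4\log_2N=O(\log\log T)$ duels simulate $S_N$ exactly, and their reflections simulate its reflection.

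In Alg. 1, every point in these duels still has conditional mean $\mathbf w_t$. The proof of Thm. 2 therefore gives part 1. Part 2 follows from Thm. 3 with $k=2$ and $m=r=1$. ∎

## D Appendix for Sec. 5

The constants in Thm. 1 depend on $k$, so growing menus need a separate estimate.

**Lemma 14 (Coefficient Bounds from Growing Menus).** *Let $L\ge\sqrt{\log n}$ be an integer exceeding a sufficiently large absolute constant, and let $N=16^L$. If $\mathcal S$ contains all menus with at most $N^2$ items, then every admissible functional of order $n$ has $|\lambda_j|\le N^{2j}$.*

*Proof.* Put $x=e^{z/N}$ and $U(x)=1+\dots+x^{N-1}$. For an integer $a\in[L,3^LL]$, consider the normalizer

$$Z=(a+Lx^N)\,U(x).$$

It has $(a+L)N\le N^2$ items. Its positions lie in $[0,2]$, and each has multiplicity at least $L$. Define

$$\zeta_a=\log(a/L)+i\pi,\qquad\xi=e^{\zeta_a/N},\qquad f(z)=\frac\xi{N(x-\xi)}.$$

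Since $\xi^N=-a/L$,

$$Zf=\frac LN\Big(\sum_{j=0}^{N-1}\xi^{N-j}x^j\Big)U(x).$$

The coefficients of this polynomial have modulus at most $a$. Thus $f$ is an expected score with scores of modulus at most $3^L$.

The poles of $f$ are $\zeta_a+2\pi iNl$ for $l\in\mathbb Z$, each with residue $1$. Also, $f$ is bounded on suitable growing squares. Let $M=\max_{|\zeta|\ge N}|q(\zeta)|$. For $t\ge2$, (1) and the residue theorem give

$$\frac{|q(t\zeta_a)|}{|\zeta_a|^2}\le2t\,3^L+\frac M{N^2}.$$

Consider the polynomial $P(u)=u\,q(1/u)=\sum_j\lambda_ju^j$. Since $|\zeta_a|\le2L$,

$$|P(u)|\le A:=4L(3^L+M/N^2)$$

on the segment of length $1/(4L)$ from $0$ in the direction $1/\zeta_a$. Because $P$ is odd with real coefficients, the same bound holds on the reflections of this segment in both axes.

Consecutive values of $\log(a/L)$ differ by at most $1/L$, and they range from $0$ to $L\log3$. All angular gaps between these segments are therefore at most $2\pi/L$. For large $L$,

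$$n(4L/N)^{L/2}\le n\,3^{-L^2}\le1.$$

Lem. 15, applied in each gap, gives $|P|\le e^3A$ on $|u|\le1/N$. Hence

$$M=N\max_{|u|=1/N}|P(u)|\le4e^3L\,(3^LN+M/N).$$

For large $L$ this implies $M\le N^2$. Cauchy's estimates now give $|\lambda_j|\le MN^{j-1}\le N^{2j}$. ∎

**Proof of Thm. 7.** Let $n=\lceil C\log T\rceil$, and take the least $L$ allowed by Lem. 14. Let $\mathcal S$ consist of all menus with at most

$$N^{16}=\exp\big(O(\sqrt{\log\log T})\big)$$

items. Lem. 14 gives $|\lambda_j|\le H^j$ with $H=N^2$. The family contains $S_{N^4}$, so Lem. 13 gives $|\lambda_1|\le C$. Lem. 9 and Thm. 2 prove part 1.

For part 2, use Thm. 3 and $\beta_k\ge c'/\log k$ to obtain

$$\mathcal R_T\ge\sqrt T\exp\Big(\frac{c'\log\log T}{\log k}-C\log k\Big).$$

When $\log k\le c\sqrt{\log\log T}$ with $c$ small enough, the exponent is at least $\sqrt{\log\log T}$. ∎

## E Some Useful Results

**Property 1 (Two-Constants Theorem; Ransford, 1995, Sec. 4.3).** *Let $h$ be holomorphic with $|h|\le M$ on a domain bounded by finitely many segments, rays and circular arcs. Suppose its boundary upper limits in modulus are at most $A\le M$ on a Borel set $E$. Then $|h(z)|\le M(A/M)^{\omega(z,E)}$, where $\omega$ is harmonic measure.*

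**Lemma 15 (Polynomials in a Sector).** *Consider a circular sector with vertex $0$, radius $r$ and opening $\gamma<2\pi$. If a polynomial $P$ of degree at most $n$ satisfies $|P|\le A$ on both straight sides, then throughout the sector*

$$|P(u)|\le A\exp\big(3n(|u|/r)^{\pi/\gamma}\big).$$

*Proof.* The disc $|u|\le r$ lies in the Bernstein ellipse of parameter $3+2\sqrt2<6$ about either side. Bernstein's growth bound therefore gives $|P|\le6^nA$ on the arc. A power map sends the sector to a half-disc, and shows that the arc has harmonic measure at most $\frac4\pi(|u|/r)^{\pi/\gamma}$ at $u$. Apply Property 1 and use $\frac4\pi\log6<3$. ∎
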